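# Adaptive Prototype Learning Without Separation: An Exact Condition for Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

Chang, Lin and Lu (2006) proved that their linear adaptive prototype learning algorithm (LAPL) is consistent when the data are bounded and the classes lie a positive distance apart. We remove both hypotheses for all distributions whose feature vector has a density in $R^d$, and we find the exact condition that replaces them. With *k*-means clustering, including the version truncated at 30 iterations, LAPL is strongly consistent if the non-zero posterior probabilities are equal at almost every point. This covers every case of zero Bayes risk, however irregular the classes. If the condition fails, the error stays bounded away from the Bayes risk $L^*$, but for $m$ classes its upper limit is at most $L^*\log(em/L^*)$ times a constant depending on $d$. The upper bounds also hold for locally optimal fuzzy *c*-means clustering with a suitable exponent.

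**Keywords:** adaptive prototype learning, consistency, convex packings, fuzzy *c*-means, *k*-means, nearest neighbor rule

## 1 Introduction

We first review what is known about the consistency of prototype methods, and then describe our results.

### 1.1 Background

A prototype classifier stores finitely many labeled points and gives a test point the label of the nearest one. Let $\eta_y(x)$ be the posterior probability of label $y$ at $x$, let $\eta^*=\max_y\eta_y$, and let $L^*=\mathbb E[1-\eta^*(X)]$ be the Bayes risk. If every sample is stored, we obtain the 1-NN rule, whose expected error tends to

$$L^*+\sum_y\mathbb E\big[(\eta^*(X)-\eta_y(X))\,\eta_y(X)\big] \tag{1}$$

(Cover and Hart, 1967; Devroye et al., 1996). The condensed nearest neighbor rule (CNN) of Hart (1968) stores samples only until the training set is classified correctly.

Chang et al. (2006) extended CNN to a generalized rule, GCNN, and then to LAPL, which repeatedly clusters each class and uses the cluster centers as prototypes. Their main result, Theorem 14, says that LAPL is consistent if the samples lie in a bounded set and samples with different labels remain a fixed distance apart. These hypotheses keep the number of prototypes bounded, so that a Vapnik-Chervonenkis (VC) inequality applies. They exclude all label noise, and even two uniform classes that touch along a hyperplane.

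Later work has followed three main lines. Christiansen (2013) and Flores-Velazco and Mount (2019) bound the size of condensed subsets by geometric parameters of the data. Hanneke et al. (2021) and Györfi and Weiss (2021) give universally consistent prototype rules; see also Kerem and Weiss (2022). These are different algorithms, which relabel cells by majority vote and do not fit the training data. Finally, separation has been relaxed for some rules that do fit the data. Gottlieb et al. (2023) prove the consistency of a weighted condensing rule for atomless distributions with noiseless, piecewise continuous labels. Dasgupta and So (2024) treat all measurable noiseless labels for the online 1-NN rule, under a domination assumption.

In the last two results, the prototypes are samples. The prototypes of LAPL move at every iteration, can land deep inside another class, and can be comparable in number to the samples. We know of no consistency theorem for LAPL without separation.

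### 1.2 Our Contributions

Our only assumption on the distribution is that $X$ has a density. Let $g_n$ be the classifier built from $n$ samples by LAPL with *k*-means, and let $L(g_n)$ be its error. We prove that, almost surely,

$$\limsup_{n\to\infty}L(g_n)\le L^*+C\sum_y\mathbb E\Big[(\eta^*(X)-\eta_y(X))\,\eta_y(X)\log\frac e{\eta_y(X)}\Big], \tag{2}$$

where $C$ depends only on $d$ (Theorem 15). Thus the excess error is bounded by that in (1), up to a constant and a logarithm. In particular, $L(g_n)\to L^*$ almost surely if

$$\eta_y(X)\in\{0,\eta^*(X)\}\quad\text{almost surely, for every }y. \tag{3}$$

We then prove that (3) is necessary (Theorem 17). Among distributions with a density, LAPL with *k*-means is therefore consistent exactly when the 1-NN rule is. Both results hold for every way of selecting samples and setting the separation parameters. The bound (2) also holds, with another constant, for local minimizers of the fuzzy *c*-means objective whose exponent $q$ satisfies $q(d-2)<d$.

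The proofs rest on two facts. First, a packing of $k$ convex sets can be described approximately with $O(k)$ bits. This avoids the logarithmic factor that arises in the VC treatment of data-dependent partitions (Lugosi and Nobel, 1996; Chang et al., 2006, Corollary 7). Second, the means of a linear number of Voronoi clusters cannot concentrate in a prescribed set of small volume, however the clusters are chosen. This lets us control *k*-means from its last two iterations alone.

Section 2 develops the counting theory. Section 3 bounds the error of prototype sets that stay close to the samples, and Section 4 shows that LAPL produces such sets. Section 5 proves the converse, and Section 6 concludes.

## 2 A Counting Theory for Convex Cells

The samples $(x_1,y_1),\dots,(x_n,y_n)$ are independent copies of $(X,Y)\in R^d\times\{1,\dots,m\}$, where $m\ge2$. Throughout, $X$ has distribution $\mu$ with density $h$. The error of a classifier is $L(g)=\Pr\{g(X)\ne Y\}$, and

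$$L(g)-L^*=\sum_y\int_{\{g=y\}}(\eta^*-\eta_y)h\,dx. \tag{4}$$

We write $|B|$ for volume, $\#S$ for cardinality, and $B^r$ for the closed $r$-neighborhood of $B$. For an ellipsoid $E$, the set $tE$ is its dilation about its own center. The letter $C$ denotes constants that depend only on $d$ and may change from line to line. We put $\psi(t)=t\log(e/t)$ for $0<t\le1$, $\psi(0)=0$, and $\psi(t)=1$ for $t>1$. This function is continuous, non-decreasing and concave.

A statement holds *with overwhelming probability* (w.o.p.) if, for some $c>0$ and all large $n$, it holds on an event of probability at least $1-e^{-cn}$. By the Borel-Cantelli lemma, it then almost surely holds for all large $n$.

A *$k$-packing* is a collection of $k$ pairwise disjoint sets. We count packings by the method of Kleitman and Winston (1982), surveyed by Samotij (2015). The degree estimate that this method needs comes from a second-moment argument in the style of Córdoba (1977).

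**Lemma 1** *Let $Q$ be a cube and $0<v\le|Q|$. There is a finite family $\mathcal E$ of ellipsoids in $Q$, each of volume $u=v/(3d)^d$, with the following properties.*

*(a) For every convex body $V\subseteq Q$ with $|V|\ge v$, some $E\in\mathcal E$ satisfies $E\subseteq\operatorname{int}V$ and $V\subseteq6d^2(|V|/v)^{1/d}E$.*

*(b) For $1\le k\le|Q|/v$, there are at most $(e|Q|/(kv))^{Ck}$ $k$-packings in $\mathcal E$.*

**Proof:** Rescale so that $|Q|=1$. Consider the ellipsoids of volume $u$ in $Q$, and call two of them *alike* if each lies in the double of the other.

Fix such an ellipsoid $E$ and a number $R\ge1$. A family inside $RE$ with no two members alike has at most $(CR^d)^{d^2+d}$ members. To see this, map $E$ affinely to the unit ball. Each member becomes $z+GE$, where $G$ is symmetric positive definite, $\det G=1$, and $\|z\|,\|G\|\le R$. The least eigenvalue of $G$ is at least $R^{1-d}$, so two members with $\|z-z'\|+\|G-G'\|\le R^{1-d}$ would be alike. Covering the parameter set by small boxes gives the bound.

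The least semi-axis of $E$ is at least $u/C$, so $Q\subseteq(C/u)E$. Hence there is a finite maximal family with no two members alike. We take it as $\mathcal E$.

(a) By the theorem of John (1948), there is an ellipsoid $J$ with $J\subseteq V\subseteq dJ$. Choose $s$ so that $F=sJ$ has volume $u$. Then $(v/|V|)^{1/d}/(3d)\le s\le1/3$. By maximality, some $E\in\mathcal E$ is alike to $F$, and so $E\subseteq2F\subseteq\operatorname{int}V$. By central symmetry, $F\subseteq2E$ implies $tF\subseteq2tE$ for $t\ge1$. Hence $V\subseteq(2d/s)E$, as required.

(b) Suppose that $E,F\in\mathcal E$ and $|E\cap F|\ge u/R$, where $R\ge1$. Map $F$ to the unit ball. The least semi-axis of $E$ is then at least $1/(CR)$, since otherwise the intersection would lie in too thin a slab. As $E$ meets $F$, we get $F\subseteq CRE$. The count above therefore gives constants $C_0,a$, depending only on $d$, with

$$\#\{F\in\mathcal E:|E\cap F|\ge u/R\}\le C_0R^a,\qquad\#\mathcal E\le C_0u^{-a}. \tag{5}$$

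Let $\mathcal A\subseteq\mathcal E$, and suppose that $\lambda=u\,\#\mathcal A\ge2C_0$. By the Cauchy-Schwarz inequality,

$$\sum_{E,F\in\mathcal A}|E\cap F|=\int_Q\Big(\sum_{E\in\mathcal A}1_E\Big)^2\ge\lambda^2.$$

Thus some $E\in\mathcal A$ has $\sum_{F\in\mathcal A}|E\cap F|\ge\lambda u$. Take $R=(\lambda/(2C_0))^{1/a}$. By (5), the terms of size at least $u/R$ contribute at most $\lambda u/2$. There must be at least $R\lambda/2$ other non-zero terms, so

$$E\text{ meets at least }\lambda^{1+1/a}/C\text{ members of }\mathcal A. \tag{6}$$

Now fix a $k$-packing $I$. Starting from $\mathcal A=\mathcal E$, repeatedly examine the member of $\mathcal A$ that meets the most members of $\mathcal A$, breaking ties by a fixed order. If it is not in $I$, delete it. If it is in $I$, record it and delete every member that meets it, itself included. Eventually all of $I$ is recorded.

Let $I_i$ be the set of the first $i$ recorded members, and let $\mathcal A_i$ be the family left just after the $i$th recording. Then $I\setminus I_i\subseteq\mathcal A_i$. Moreover, $I_i$ determines $\mathcal A_i$, because running the procedure with $I_i$ in place of $I$ gives the same decisions up to that moment.

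Put $\lambda_i=u\,\#\mathcal A_i$. By (6), $\lambda_{i-1}-\lambda_i\ge u\lambda_i^{1+1/a}/C$ whenever $\lambda_i\ge2C_0$. For $2C_0\le t\le C_0u^{-a}$, the number of indices $j$ with $\lambda_j\in[t,2t)$ is therefore at most $1+Ct^{-1/a}/u$, and the term $1$ can be absorbed into the other. If $\lambda_i\ge2C_0$, summing over $t=\lambda_i,2\lambda_i,4\lambda_i,\dots$ gives $i\le C\lambda_i^{-1/a}/u$. Hence

$$\#\mathcal A_i\le Ci\,(iu)^{-a-1}.$$

This also holds if $\lambda_i<2C_0$, since $iu\le1$.

There are at most $\#\mathcal E$ choices for $I_1$. Given $I_i$, the set $I_{\min(2i,k)}$ is obtained by adding at most $i$ members of $\mathcal A_i$, which can be done in at most $(e/(iu))^{Ci}$ ways. The logarithm of the number of $k$-packings is thus at most

$$C\sum_{i=1,2,4,\dots;\ i\le k}i\Big(\log\frac e{ku}+\log\frac ki\Big)\le Ck\log\frac e{kv}.\qquad\square$$

We draw two consequences. Fix a Borel set $W\subseteq R^d\times\{1,\dots,m\}$, and call a sample *marked* if it belongs to $W$. Let $\nu(B)=\Pr\{X\in B,(X,Y)\in W\}$, and let $w$ be the density of $\nu$.

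**Lemma 2** *Let $Q$ be a cube, and let $p,t>0$ satisfy $\int_Q\big|w-p/|Q|\big|\le tp$. Then w.o.p. every collection of at most $tpn$ disjoint open convex subsets of $Q$ containing no marked sample has total volume at most $C\psi(t)|Q|$.*

**Proof:** Rescale so that $|Q|=1$. Put $k=\lceil tpn\rceil$ and $\tau=C_1\psi(t)$, where $C_1\ge1$ is chosen below. We prove the bound $2\tau$, so we may assume that $\tau<1/2$. Then $t\le\tau$.

Suppose that the total volume exceeds $2\tau$. Slice each set by parallel hyperplanes into pieces of volume $v=\tau/k$ and a smaller remainder. The remainders have total volume at most $\tau$, so there are at least $k$ pieces. By Lemma 1(a), some $k$-packing in $\mathcal E$ contains no marked sample.

The union of any $k$-packing has $\nu$-measure at least $p(\tau/(3d)^d-t)$. By Lemma 1(b), the probability that some $k$-packing contains no marked sample is at most

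$$(e/t)^{Ck}\exp\Big(-\big(C_1(3d)^{-d}-1\big)\,npt\log(e/t)\Big).$$

For large $n$ we have $npt\ge k/2$. A large enough $C_1$, depending only on $d$, makes the bound at most $e^{-k}$. □

**Lemma 3** *For every $\varepsilon>0$ there is an $\alpha>0$ such that, w.o.p., every union $U$ of at most $\alpha n$ disjoint open convex sets contains at least $(\nu(U)-\varepsilon)n$ marked samples.*

**Proof:** Choose a cube $Q$ with $\mu(Q)\ge1-\varepsilon/4$, and rescale so that $|Q|=1$. Choose $\beta\in(0,1)$ so that $|B|\le2\beta$ implies $\mu(B)\le\varepsilon/4$. Put $v=\beta/\lceil\alpha n\rceil$. Intersect the convex sets with $Q$ and slice them into pieces of volume $v$, losing a total volume of at most $\beta$. There are at most $1/v$ pieces. Each piece $V$ has an $E\in\mathcal E$ with $E\subseteq\operatorname{int}V$ and $V\subseteq6d^2E$.

For each $E\in\mathcal E$, fix a parallelepiped of volume at most $Cv$ containing $6d^2E$, and divide it into $R^d$ congruent boxes. By convexity, the boxes meeting the boundary of $V$ have total volume at most $Cv/R$. Fix an integer $R\ge C/\beta$. Let $F$ be the union, over all pieces, of the corresponding boxes that lie in the interior of the piece. Then $F\subseteq U$ and $\nu(U\setminus F)\le\varepsilon/2$.

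By Lemma 1(b), the number of possible sets $F$ is at most

$$1+\sum_{1\le j\le1/v}(e/(jv))^{Cj}\,2^{jR^d}\le e^{\Gamma/v},$$

where $\Gamma$ does not depend on $\alpha$ or $n$. By Hoeffding's inequality, a fixed $F$ contains fewer than $(\nu(F)-\varepsilon/2)n$ marked samples with probability at most $e^{-n\varepsilon^2/2}$. It suffices to take $\alpha=\beta\varepsilon^2/(4\Gamma)$. □

## 3 Anchored Prototype Rules

Let $P$ be a finite set of labeled points. The *cell* of $p\in P$ is the closed convex set of points for which $p$ is a nearest member of $P$. Distinct cells have disjoint interiors, and their boundaries have volume zero. The classifier $g_P$ gives each point the label of a nearest prototype. We say that $P$ *fits the data* if every prototype nearest to a sample carries the label of that sample.

**Definition 4** *For each $n$, let $\mathcal P_n$ be a data-dependent collection of prototype sets. We call $(\mathcal P_n)$ $K$-anchored, where $K\ge1$, if for all $\varepsilon,\sigma>0$ the following holds w.o.p. In every $P\in\mathcal P_n$, each prototype can be assigned a sample of the same label, called its anchor, so that no sample is used more than $K$ times and all but $\varepsilon n$ prototypes are within distance $\sigma$ of their anchors.*

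Subsets of the sample, such as the outputs of CNN and GCNN, are 1-anchored. The definition does not require the number of prototypes to be $o(n)$.

Our plan is to show that a label which is rare in a region has few cells there, and that these cells cover little of the region. Dasgupta and So (2024) follow a related plan for the online 1-NN rule. Here we must also account for distant prototypes. Call $p\in P$ *$r$-exposed* if its cell contains a point at distance at least $r$ from $p$.

**Lemma 5** *Given $r,R,b>0$, there are an $s>0$ and a finite collection $\mathcal B$ of Borel sets of volume at most $b$ with the following property. For every finite $P$, the $s$-neighborhood of the set of $r$-exposed points of norm at most $R$ lies in a member of $\mathcal B$.*

**Proof:** Each $r$-exposed point $p$ has a unit vector $e_p$ such that, for $0<t\le r$, the open ball of radius $t$ about $p+te_p$ misses $P$. Divide the unit sphere into $C$ parts of diameter at most $1/2$. Fix a part and a vector $e$ in it, and let $S$ consist of the $r$-exposed points of norm at most $R$ whose vectors lie in that part. For $p,p'\in S$ and $0<t\le r$,

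$$\|p+te-p'\|\ge\|p+te_p-p'\|-t/2\ge t/2.$$

Let $N$ be the open $\sigma$-neighborhood of $S$, where $\sigma\le r$. The translates $N+te$, for the multiples $t$ of $4\sigma$ in $[0,r]$, are disjoint and lie in a ball of radius $R+2r$. Summing over the parts, the open $\sigma$-neighborhood of all the points in question has volume at most $C(\sigma/r)(R+2r)^d$.

Choose $\sigma$ so that this is at most $b$, and put $s=\sigma/3$. Take a grid of cubes of diameter $s$, and keep those meeting the ball of radius $R+s$ about the origin. Let $\mathcal B$ consist of the unions of these cubes that have volume at most $b$. □

Write $\nu_y(B)=\Pr\{X\in B,Y=y\}$.

**Lemma 6** *Let $(\mathcal P_n)$ be $K$-anchored, let $r,\varepsilon>0$, and let $A$ be compact. Then w.o.p. every $P\in\mathcal P_n$ has (a) at most $\varepsilon n$ $r$-exposed prototypes, and (b) at most $(K\nu_y(A)+\varepsilon)n$ prototypes of label $y$ whose cells meet $A$.*

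**Proof:** (a) Choose $R$ and $b$ so that $\{\|x\|>R-1\}$ and all sets of volume at most $b$ have $\mu$-measure less than $\varepsilon/(3K)$. Take $s$ and $\mathcal B$ from Lemma 5. W.o.p., the set $\{\|x\|>R-1\}$ and each member of $\mathcal B$ contain at most $\varepsilon n/(3K)$ samples. Also, all but $\varepsilon n/3$ prototypes are within $\min(s,1)$ of their anchors. Apart from these exceptions, the $r$-exposed prototypes have their anchors in $\{\|x\|>R-1\}$ or in a single member of $\mathcal B$. This proves (a).

(b) Choose $r'$ with $K\nu_y(A^{2r'})<K\nu_y(A)+\varepsilon/3$. A prototype whose cell meets $A$ is either $r'$-exposed or in $A^{r'}$. By (a) and Definition 4, all but $2\varepsilon n/3$ of these prototypes have anchors in $A^{2r'}$. Hoeffding's inequality for the number of $y$-samples in $A^{2r'}$ completes the proof. □

Define

$$\Psi=\sum_y\mathbb E\big[(\eta^*(X)-\eta_y(X))\,\psi(\eta_y(X))\big].$$

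**Theorem 7** *Let $(\mathcal P_n)$ be $K$-anchored and let $\varepsilon>0$. Then w.o.p. every $P\in\mathcal P_n$ that fits the data satisfies $L(g_P)\le L^*+CK\Psi+\varepsilon$.*

**Proof:** Fix a label $y$ and mark the samples of all other labels, so that $w=(1-\eta_y)h$. Fix an integer $j\ge1$, and consider the dyadic cubes $Q\subseteq[-j,j]^d$ of side $2^{-j}$ with $\mu(Q)>0$. Put $h_Q=\mu(Q)/|Q|$ and

$$t_Q=\frac1j+\frac{K\nu_y(Q)+\int_Q|h-h_Q|}{\mu(Q)}.$$

Then $\int_Q|w-h_Q|\le t_Q\mu(Q)$. By Lemma 6(b), w.o.p. at most $t_Q\mu(Q)n$ cells of label $y$ meet $Q$. Since $P$ fits the data, they contain no marked sample. Lemma 2, with $p=\mu(Q)$, gives

$$|Q\cap\{g_P=y\}|\le C\psi(t_Q)|Q|$$

w.o.p., for all of these finitely many cubes.

Let $D=(\eta^*-\eta_y)h$. Let $D_j$ equal the average of $D$ on each of the cubes, let $t_j$ equal $t_Q$ on $Q$, and set both to zero elsewhere. Then

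$$\int_{\{g_P=y\}}D\le\|D-D_j\|_1+C\int D_j\psi(t_j)\le(1+C)\|D-D_j\|_1+C\int D\psi(t_j).$$

The right side is deterministic. As $j\to\infty$, we have $D_j\to D$ in $L^1$. By the Lebesgue differentiation theorem, $t_j\to K\eta_y$ almost everywhere on $\{h>0\}$. By dominated convergence, the right side tends to $C\int D\psi(K\eta_y)\le CK\int D\psi(\eta_y)$. Choose $j$ large and sum over $y$, using (4). □

## 4 Adaptive Prototype Learning Algorithms

We now recall LAPL and show that its output is anchored, first for *k*-means (KM) and then for fuzzy *c*-means (FCM).

### 4.1 The Algorithm

Let $\delta_n$ be the least distance between samples with different labels, and let $f\in(0,1]$ and $\rho\in[0,1)$. A sample is *absorbed* if its distance to the prototypes of other labels exceeds its distance to those of its own label by more than $\rho f\delta_n$. The prototypes of one label form a *pack*. The algorithm of Chang et al. (2006) runs as follows.

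1. Start each pack with the mean of its class.
2. Stop if every sample is absorbed.
3. In each class that has unabsorbed samples, choose one. Cluster the class, using that sample and the current pack as seeds, and make the resulting centers the new pack. Go to Step 2.

An adjustment module follows Steps 1 and 3. It keeps each prototype at least $f\delta_n$ from the samples and prototypes of other labels, and more than $(1-\rho)f\delta_n$ from the rest of its own pack. It does so by replacing an initial mean with a sample, or a new pack with its seeds. By induction, the output has two properties.

**(P1)** It fits the data.

**(P2)** Each pack is the union of some samples of its class and a second set, which is empty, or the class mean, or the output of one clustering run on that class.

Our error bounds hold uniformly over prototype sets with these properties. Hence $f$, $\rho$ and the choices of samples may depend on the data in any way.

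### 4.2 LAPL with *k*-Means

One KM iteration assigns each sample of the class to a nearest center, with ties broken arbitrarily, and replaces the centers by the means of the non-empty clusters. We allow any number of iterations greater than one. This includes the rule of Chang et al., which stops after 30 iterations or when the assignment repeats. Since $X$ has a density, we may assume that distinct non-empty sets of samples have distinct means.

Dropping empty clusters does not prevent termination. An unabsorbed sample is not a prototype, so each renewal of a pack strictly lowers the sum of squared distances from the class to the pack, and only finitely many packs are possible.

A long, thin cluster can have its mean far from every sample of its class. To show that such clusters are few, we begin with a geometric fact.

**Lemma 8** *For all $\lambda\ge1$ and $\zeta\in(0,1)$ there is a $\xi>0$ such that, for every ellipsoid $E$ and Borel set $B$, the set*

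$$H(E,B)=\{x\in B\cap\lambda E:\ |B\cap\operatorname{conv}(E\cup\{x\})|\le\xi|E|\}$$

*has volume at most $\zeta|\lambda E|$.*

**Proof:** By affine invariance, assume that $E$ is the unit ball. Cover $\lambda E$ by finitely many grid cubes of diameter $s=\zeta/(2d)$. Call a cube *light* if its intersection with $B$ has volume at most $\xi|E|$. For small $\xi$, the part of $B$ in light cubes has volume at most $\zeta|\lambda E|/2$.

Let $x\in H(E,B)$ and $0\le t\le1-s$. The set $\operatorname{conv}(E\cup\{x\})$ contains the ball of radius $s$ about $tx$, so $tx$ lies in a light cube. Consequently, the part of $H(E,B)$ outside the light cubes meets each ray from the origin within an interval of length $s\lambda$. In polar coordinates, its volume is at most $ds|\lambda E|=\zeta|\lambda E|/2$. □

**Definition 9** *A family is a collection of disjoint non-empty sets of samples $S_1,\dots,S_k$, called clusters.*

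*It is a Voronoi family if there are distinct sites $z_1,\dots,z_k$ such that each $S_i$ lies in the cell of $z_i$.*

*It is $M$-regular if $k=\lceil n/M\rceil$, each cluster has at most $M$ members, $h\le M$ at all these members, and there are convex bodies $V_i\subseteq[-M,M]^d$ with disjoint interiors such that $S_i\subseteq V_i$ and $1/(Mn)\le|V_i|\le M/n$.*

A family need not contain all the samples. Every subfamily of a Voronoi family is again a Voronoi family, because deleting sites enlarges the remaining cells.

**Lemma 10** *For every $\varepsilon>0$ there is an $M$ such that, w.o.p., every Voronoi family with at least $\varepsilon n$ clusters has an $M$-regular subfamily.*

**Proof:** Choose $M_0\ge4/\varepsilon$ so that $Q=[-M_0,M_0]^d$ satisfies $\Pr\{X\notin Q\text{ or }h(X)>M_0\}<\varepsilon/16$. W.o.p. at most $\varepsilon n/8$ samples are of this exceptional kind. Delete the clusters that contain one, and also the clusters with more than $M_0$ members. At least $\varepsilon n/2$ clusters remain.

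Form the cells of the remaining sites alone, and intersect them with $Q$. These sets cover $Q$. Choose $b>0$ so that $|B|\le b$ implies $\mu(B)\le\varepsilon/16$, and call a cell *large* if its volume is at least $b/n$. The other cells have total volume at most $b$. Hence the interiors of the large cells have total $\mu$-measure at least $1-\varepsilon/8$.

Apply Lemma 3 with accuracy $\varepsilon/8$ and all samples marked, and take $\alpha\le\varepsilon/8$. If there were at most $\alpha n$ large cells, their interiors would contain all but $\varepsilon n/4$ samples. But at least $3\varepsilon n/8$ clusters would belong to other cells, and their samples lie outside those interiors. This is a contradiction, so there are more than $\alpha n$ large cells.

At most $\alpha n/2$ cells have volume greater than $2|Q|/(\alpha n)$. The other large cells supply the required subfamily, for any integer $M\ge\max(M_0,1/b,2|Q|/\alpha,4/\alpha)$. □

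Let $N_M(B)$ be the number of $M$-regular families all of whose cluster means lie in $B$.

**Lemma 11** *For each $M$ there is a constant $\Gamma$ such that $\mathbb EN_M(R^d)\le\Gamma^k$, where $k=\lceil n/M\rceil$. Moreover, for every $\zeta\in(0,1)$ there is a $b>0$ such that*

$$\mathbb EN_M(B)\le(\Gamma\sqrt\zeta)^k$$

*for all $n$ and all Borel sets $B$ with $|B|\le b$.*

**Proof:** In this proof, $\Gamma_1$ and $\Gamma_2$ depend only on $M$ and $d$. Apply Lemma 1 with $Q=[-M,M]^d$ and $v=1/(Mn)$, and put $\lambda=6d^2M^{2/d}$. Every regular family has a $k$-packing with $E_i\subseteq V_i\subseteq\lambda E_i$. Since $kv\ge M^{-2}$, there are at most $\Gamma_1^k$ such packings. Fix one, and fix an ordering of its members.

Let $H_i\subseteq\lambda E_i$ be deterministic Borel sets. For $s\le M$, consider the $s$-tuples of distinct samples in $\lambda E_i\cap\{h\le M\}$ whose mean lies in $H_i$. Changing variables from the last point to the mean, we find that their expected number is at most

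$$(nM)^s\,s^d\,|\lambda E_i|^{s-1}|H_i|.$$

Since $n|\lambda E_i|$ is a constant, the sum over $s$ is at most $\Gamma_2|H_i|/|\lambda E_i|$. Samples with disjoint index sets are independent. The expected number of families consisting of one such cluster for each $i$ is therefore at most

$$\Gamma_2^k\prod_{i=1}^k\frac{|H_i|}{|\lambda E_i|}. \tag{7}$$

Taking $H_i=\lambda E_i$ proves the first claim.

For the second claim, take $\xi$ from Lemma 8 and put $b=\xi/(2M^2(3d)^d)$. The $V_i$ have disjoint interiors, so at least $k/2$ indices satisfy

$$|V_i\cap B|\le2b/k\le\xi|E_i|.$$

For each such index, the mean $c$ of $S_i$ lies in $H(E_i,B)$, because $c\in B$ and $\operatorname{conv}(E_i\cup\{c\})\subseteq V_i$. There are at most $2^k$ possibilities for the set of these indices. For each possibility, apply (7) with $H_i=H(E_i,B)$ on that set and $H_i=\lambda E_i$ off it. By Lemma 8, the product is at most $\zeta^{k/2}$. Both claims follow with $\Gamma=2\Gamma_1\Gamma_2$. □

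**Corollary 12** *For all $\varepsilon>0$ and $\Theta\ge1$ there is a $b>0$ with the following property. Let $\mathcal B_n$ be a deterministic collection of Borel sets of volume at most $b$, with $\#\mathcal B_n\le\Theta^n$ for large $n$. Then w.o.p. no Voronoi family has $\varepsilon n$ or more cluster means in one member of $\mathcal B_n$.*

**Proof:** By Lemma 10, such a family would w.o.p. force $N_M(B)\ge1$ for some $B\in\mathcal B_n$. The latter event has probability at most $\Theta^n(\Gamma\sqrt\zeta)^{\lceil n/M\rceil}$, which is at most $e^{-n}$ for small $\zeta$. □

**Lemma 13** *With KM, the prototype sets satisfying (P2) are 2-anchored.*

**Proof:** Anchor each sample prototype at itself, and each center at any member of its cluster. No sample is used more than twice. The class means account for at most $m$ prototypes. It is thus enough to show that, for all $\varepsilon,\sigma>0$, w.o.p. every KM run ends with at most $\varepsilon n$ clusters of diameter greater than $\sigma$.

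Let $Z$ be the set of centers at the start of the last iteration. A final cluster of diameter greater than $\sigma$ lies in the cell of a $(\sigma/2)$-exposed point of $Z$, and distinct clusters give distinct points. Since there was an earlier iteration, $Z$ is itself the set of means of a Voronoi family.

Choose $R$ with $\Pr\{\|X\|>R\}<\varepsilon/2$. A cluster whose mean has norm greater than $R$ contains a sample of norm greater than $R$. Hence w.o.p. at most $\varepsilon n/2$ points of $Z$ have such a norm.

Take $b$ from Corollary 12, with $\varepsilon/2$ and $\Theta=2$. By Lemma 5, the remaining $(\sigma/2)$-exposed points of $Z$ lie in one member of a fixed finite collection of sets of volume at most $b$. By Corollary 12, w.o.p. there are fewer than $\varepsilon n/2$ of them. □

### 4.3 LAPL with Fuzzy *c*-Means

Let $q>1$ be the FCM exponent, and put $s=2/(q-1)$. For distinct centers $c_i$ and the samples $x_j$ of one class, the optimal memberships and the resulting objective are

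$$u_{ij}=\frac{\|c_i-x_j\|^{-s}}{\sum_l\|c_l-x_j\|^{-s}},\qquad J=\sum_j\Big(\sum_i\|c_i-x_j\|^{-s}\Big)^{-2/s}.$$

A sample located at a center has membership one in that center and contributes zero to $J$. We assume that FCM returns a local minimizer of $J$. The adjustment module accepts only distinct centers. We drop any center whose memberships all vanish. This happens only when every sample of the class is a center, so it does not affect termination.

Put $\kappa=1-d/(s+2)$, and note that $\kappa>0$ exactly when $q(d-2)<d$. The next proof uses a second-order condition for $J$. Such conditions were used by Ismail and Selim (1986) to test local optimality, and by Yu et al. (2004) to obtain a similar restriction on the exponent.

**Lemma 14** *With FCM and $\kappa>0$, the prototype sets satisfying (P2) are $(1+1/\kappa)$-anchored.*

**Proof:** We first show that each center $c_i$ has a sample with $u_{ij}\ge\kappa$. This is clear if $c_i$ is a sample. Otherwise $J$ is smooth in $c_i$. With $r=\|c_i-x_j\|$, we have $\Delta r^{-s}=s(s+2-d)r^{-s-2}$ and $\|\nabla r^{-s}\|^2=s^2r^{-2s-2}$. The chain rule gives

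$$\Delta_{c_i}J=2(s+2)\sum_ju_{ij}^q\,(u_{ij}-\kappa).$$

At a local minimum this is non-negative. Since some $u_{ij}$ is positive, some $u_{ij}$ is at least $\kappa$.

Anchor $c_i$ at such a sample, and anchor each sample prototype at itself. The memberships of a sample sum to one, so no sample is used more than $1+1/\kappa$ times.

Fix a set of diameter at most $\sigma$. Suppose that $N\ge1$ centers of one pack have their anchors in this set and are farther than $\sigma$ from them. Choose the one farthest from its anchor $x$, at distance $r$ say. All $N$ centers are within $r+\sigma<2r$ of $x$, so

$$\kappa\le\frac{r^{-s}}{N(2r)^{-s}},\qquad\text{that is,}\qquad N\le2^s/\kappa.$$

Take a ball that w.o.p. contains all but $\varepsilon\kappa n/2$ samples, and cover it by finitely many sets of diameter at most $\sigma$. The number of centers farther than $\sigma$ from their anchors is then at most $\varepsilon n/2$ plus a constant. □

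We can now state the upper bound for both versions of LAPL.

**Theorem 15** *Suppose that $X$ has a density. Let $g_n$ be the 1-NN classifier based on the LAPL prototypes, computed either with KM or with FCM as above and $q(d-2)<d$. Put $K=2$ in the first case and $K=1+1/\kappa$ in the second. Then, for each $\varepsilon>0$, w.o.p. $L(g_n)\le L^*+CK\Psi+\varepsilon$. Almost surely,*

$$\limsup_{n\to\infty}L(g_n)\le L^*+CK\Psi\le L^*+CKL^*\log\frac{em}{L^*},$$

*where the last term is zero if $L^*=0$. If (3) holds, and in particular if $L^*=0$, then $L(g_n)\to L^*$ almost surely.*

**Proof:** Combine (P1), Theorem 7, and Lemmas 13 and 14. At each point, a most probable label contributes nothing to $\Psi$, and the other $m-1$ posteriors sum to $1-\eta^*$. By concavity, $\Psi\le(m-1)\psi(L^*/(m-1))$, which gives the second inequality. Finally, (3) implies $\Psi=0$. □

## 5 The Exact Condition for Consistency

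Fitting noisy labels need not by itself cause inconsistency, since a rule might confine the noisy samples to cells of negligible total volume. We show that KM prototypes cannot do this. Put $\ell=n^{-1/d}$.

**Lemma 16** *For every $\varepsilon>0$ there is a $\theta\in(0,1)$ such that, w.o.p., the following does not occur: there are Voronoi families $S_1,\dots,S_k$ and $S_1',\dots,S_k'$, with $k\ge\varepsilon n$ and all $2k$ clusters disjoint, such that the means of $S_i$ and $S_i'$ are within $\theta\ell$ for every $i$.*

**Proof:** Suppose that such families exist. By Lemma 10, the second has an $M'$-regular subfamily $\mathcal F'$. The partners of its clusters form a Voronoi family of size at least $n/M'$, which in turn has an $M$-regular subfamily $\mathcal F$. Neither $M'$ nor $M$ depends on $\theta$. The means of $\mathcal F$ lie in the $\theta\ell$-neighborhood $B$ of the means of $\mathcal F'$, and $|B|\le C\theta^d$.

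We bound the expected number of such pairs $(\mathcal F',\mathcal F)$. Fix the index sets of $\mathcal F'$ and condition on those samples. This determines $B$ and whether $\mathcal F'$ is regular. The family $\mathcal F$ uses only other samples, so the conditional expected number of choices for it is at most $\mathbb EN_M(B)$, with $B$ regarded as fixed. Summing over the index sets and using Lemma 11, we obtain the bound

$$\mathbb EN_{M'}(R^d)\cdot(\Gamma\sqrt\zeta)^{\lceil n/M\rceil}$$

for any prescribed $\zeta$, provided that $\theta$ is small enough. The first factor is at most exponential in $n$, so a small $\zeta$ makes the product at most $e^{-n}$. □

**Theorem 17** *Suppose that $X$ has a density, and let $g_n$ be the 1-NN classifier based on the prototypes of LAPL with KM. If (3) holds, then $L(g_n)\to L^*$ almost surely. If (3) fails, there is a $c>0$, depending only on the distribution, such that w.o.p. $L(g_n)\ge L^*+c$. Hence $\{g_n\}$ is consistent if and only if (3) holds.*

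**Proof:** The first claim is part of Theorem 15. Suppose that (3) fails. Then there are a label $y$, a number $\gamma>0$, and a compact set $A$ of positive volume on which

$$h\ge\gamma,\qquad\eta_y\ge\gamma,\qquad\eta^*-\eta_y\ge\gamma.$$

By (4), it suffices to bound $|A\cap\{g_n=y\}|$ below by a positive constant. By (P2), each pack consists of the means of at most two Voronoi families, one of which is made of singletons. All assertions below hold w.o.p., with constants that depend only on the distribution.

*Step 1: There are linearly many prototypes near $A$.* Every classifier $g$ satisfies

$$\Pr\{X\in A,\ g(X)\ne Y\}\ge\int_A(1-\eta^*)h\ge\gamma^2|A|. \tag{8}$$

For each label $z$, apply Lemma 3 with accuracy $\gamma^2|A|/(2m)$, marking the samples in $A$ whose label is not $z$. Let $\alpha$ be the least of the resulting constants. The cells of label $z$ contain no sample marked for $z$. If at most $\alpha n$ cells met $A$, each label would thus contribute at most $\gamma^2|A|/(2m)$ to the left side of (8) for $g=g_n$, which is impossible.

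So more than $\alpha n$ cells meet $A$. By Lemmas 6(a) and 13, for each fixed $r>0$ at least $\alpha n/2$ prototypes lie in $A^r$.

*Step 2: There are linearly many well-spaced $y$-prototypes near $A$.* For $r\le1$, Step 1 gives a Voronoi family with at least $\alpha n/(4m)$ means in $A^r$, all of them prototypes. Partition $R^d$ into grid cubes of side $\ell$. At most $\Gamma_0n$ of them meet $A^1$, where $\Gamma_0=|A^{1+\sqrt d}|$. Apply Corollary 12 to the unions of these cubes, with $\Theta=2^{\Gamma_0}$. We obtain a $b>0$, independent of $r$, such that the cubes containing a prototype in $A^r$ have total volume greater than $b$.

Now fix $r$ so that $|A^{2r}\setminus A|\le b/2$. For large $n$, these cubes lie in $A^{2r}$, so they cover a part of $A$ of volume at least $b/2$.

Group the cubes into cubical blocks of side $T\ell$, where $T$ is an integer constant. For large $n$, at most $\Gamma_0n/T^d$ blocks meet $A$. Among them, the blocks with no $y$-sample cover more than $b/4$ of the volume of $A$ with probability at most

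$$2^{\Gamma_0n/T^d}e^{-\gamma^2bn/4}.$$

Fix $T$ so that this is exponentially small. Then at least $bn/(4T^d)$ blocks meet $A$ and contain both a prototype and a $y$-sample.

In each such block, a prototype nearest to the $y$-sample has label $y$ and is within $T\sqrt d\,\ell$ of that sample. We can keep a fixed fraction of the blocks so that any two are more than $(2T\sqrt d+2)\ell$ apart. This gives, for some constant $\alpha'>0$, at least $\alpha'n$ prototypes of label $y$ that lie in $A^{2T\sqrt d\,\ell}$ and are more than $2\ell$ apart.

*Step 3: Their cells have non-vanishing total volume.* Take $\theta$ from Lemma 16 with $\varepsilon=\alpha'/(8m)$. Suppose that half of the prototypes from Step 2 have a prototype of another label within $\theta\ell$. By the spacing, these partners are distinct. At least $\varepsilon n$ of the pairs then come from one Voronoi family of label $y$ and one Voronoi family of another label. The two families use disjoint samples, which contradicts Lemma 16.

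Hence at least $\alpha'n/2$ of the prototypes have no prototype of another label within $\theta\ell$. The open balls of radius $\theta\ell/2$ about them are disjoint and lie in $\{g_n=y\}$. Their total volume is at least $\alpha'\theta^d/C$. They also lie within distance $(2T\sqrt d+1)\ell$ of the compact set $A$, so the volume of their part outside $A$ tends to zero. By (4),

$$L(g_n)-L^*\ge\gamma^2|A\cap\{g_n=y\}|\ge\frac{\gamma^2\alpha'\theta^d}{2C}$$

for large $n$. □

The proofs of Theorems 15 and 17 use only (P1) and (P2), so both theorems include CNN and GCNN as special cases.

## 6 Conclusion

When the features have a density, LAPL needs neither bounded data nor separated classes. With *k*-means, it is consistent for exactly the same distributions as the 1-NN rule. For the remaining distributions, (2) bounds its excess error.

Our results do not cover singular distributions or arbitrary clustering procedures, both of which the theorem of Chang et al. allows when the data are bounded and separated. For fuzzy *c*-means, we have proved only the upper bound, and only for local minimizers with $q(d-2)<d$. We also leave open the kernelized algorithm, whose cells need not be convex, and the question of whether the logarithm in (2) is needed.
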